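\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Gm}{G_{\min}}
\newcommand{\tm}{\theta_{\min}}

\begin{document}

\title{A Primal Proof of Exact Recovery for the\\ Degree-Corrected Stochastic Block Model with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Qian, Chen and Minca that a semidefinite program exactly recovers the clusters of a degree-corrected stochastic block model with adversarial outliers. An explicit formula rounds any feasible matrix to one that clusters the inliers correctly, and one matrix identity shows that this lowers the cost. The proof uses no duality, and the only result it quotes is Bernstein's inequality. Three hypotheses of the original theorem turn out to be unnecessary. We also show that the original statement is false as printed when some degree parameters are very small, and we identify the missing condition. This condition holds automatically when the degree parameters are bounded below, as the original proof tacitly assumes.
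\end{abstract}

\section{Introduction}

Semidefinite programming (SDP) is a standard tool for clustering the nodes of a network; see \citet{LCX} for a survey. One of its strengths is that it tolerates departures from the stochastic block model. \citet{CL} proved exact recovery in the presence of outlier nodes with arbitrary edges, and \citet{CLX} proved it for networks with heterogeneous degrees. The main theorem of \citet{QCM} treats both features at once.

Outliers make such a theorem hard to prove because the optimal solution is not known in advance: its outlier rows depend on the adversary. \citet{CL} and \citet{QCM} deal with this by a primal-dual witness argument, and we know of no other proof. The argument of \citet{QCM} obtains the outlier rows from an auxiliary convex program and bounds the Lagrange multipliers of that program. From them it builds a dual certificate in four parts, whose semidefinite part is verified by an eigenvalue comparison and a rescaled Gershgorin argument.

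In this paper we avoid finding the optimal solution. It is enough to show that every feasible matrix with a wrong inlier block can be improved, and the outlier rows of the improvement can be read off from the matrix being improved.

\subsection{Our Contributions}

(1) We prove the theorem by a direct comparison. We write a feasible matrix as a Gram matrix, send each inlier to the coordinate vector of its cluster, and send each outlier to its slightly shrunken inner products with the cluster centroids. The auxiliary program, the multipliers, the certificate and its verification all disappear. The gap condition is unchanged, three side assumptions are dropped, and the failure probability is at most $n^{-3}$.

(2) We correct the statement. The printed hypotheses allow the diagonal penalty on an inlier to exceed its degree, and then recovery fails. We add one inequality, show that it follows from the printed hypotheses when $\tm$ is bounded below, and prove that it is necessary up to a small margin. Apart from that margin, we therefore prove the printed statement wherever it is true.

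Several ingredients come from earlier work. Primal analyses of clustering SDPs were developed by \citet{GV} and \citet{FC}. Without outliers, our identity is a weighted form of the tangent space decomposition in \citet{FC}; see also \citet{CX} and \citet{CLX}. The weighted $\ell_1$ error is that of \citet{CLX}, and centroids of SDP vectors appear in \citet{MMV}. The idea of controlling outliers by a diagonal penalty is due to \citet{CL}. Our shrinkage factor comes from Selberg's form of Bessel's inequality \citep[see][]{Bom}. The new element is the rounding of the outlier rows, whose cost we bound linearly in the inlier error.

\subsection{Notation}

Bold letters denote matrices and vectors, $\bm I$ is the identity and $\bm J$ is the all-one matrix. We write $\ip{\cdot}{\cdot}$ for the Euclidean or trace inner product, and $\norm{\cdot}$ for the Euclidean or spectral norm. Between matrices, $\le$ is the entrywise order and $\succeq$ is the semidefinite order. The letter $C$ and the symbols $O(\cdot)$ and $\lesssim$ stand for numerical constants that may change from line to line. They never depend on the constant $c_0$ of Theorem~\ref{thm:exact}.

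\section{Problem Setup}

The graph has $N=n+m$ nodes, a symmetric adjacency matrix $\bm A\in\{0,1\}^{N\times N}$, and degrees $d_i=\sum_k A_{ik}$. The $n$ inliers form clusters $C_1^*,\dots,C_r^*$ of sizes $l_1,\dots,l_r$, where $r\ge2$. Each inlier has a degree parameter $\theta_i>0$, and $\bm B$ is a symmetric nonnegative $r\times r$ matrix. Edges between distinct inliers are independent, and the edge between $i\in C_a^*$ and $k\in C_b^*$ has probability $\theta_i\theta_kB_{ab}$. All other entries of $\bm A$, in particular those involving the $m$ outliers, are arbitrary and may depend on the inlier edges.

The program below does not depend on how the nodes are labelled, so we list the clusters in order and put the outliers last. Thus $i\le n$ is an inlier and $j>n$ is an outlier. Exact recovery means that every solution has the form
\begin{equation}\label{eq:form}
\begin{bmatrix}\bm X^\star&*\\ *&*\end{bmatrix},
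\qquad \bm X^\star:=\diag(\bm J_{l_1},\dots,\bm J_{l_r})\in\mathbb R^{n\times n}.
\end{equation}
We assume that $l_{\min}:=\min_a l_a\ge2$, since the probability bound of \citet{QCM} is vacuous otherwise.

\section{Algorithm: The Convex Relaxation}

Define
\[
G_a:=\sum_{i\in C_a^*}\theta_i,\qquad H_a:=\sum_{b=1}^rB_{ab}G_b,\qquad H^+:=\max_aH_a,\qquad d_i^*:=\max\{d_i,H^+\}.
\]
Given tuning parameters $\alpha$ and $\lambda$, the program of \citet{QCM} is
\begin{equation}\label{eq:sdp}
\begin{aligned}
&\min_{\bm X}&&\ip{\bm E}{\bm X},\qquad\text{where }\bm E:=\alpha\diag(\bm d^*)+\lambda\bm d\bm d^T-\bm A,\\
&\text{subject to}&&\bm X\succeq\bm0,\quad \bm0\le\bm X\le\bm J.
\end{aligned}
\end{equation}

\section{Theoretical Guarantees}

\subsection{Additional Notations and Preliminary Facts}

Let $\tm$, $\theta_{\max}$ and $\bar\theta$ be the minimum, maximum and mean of the $\theta_i$, and put
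\[
p^+:=\max_aB_{aa},\qquad \Gm:=\min_aG_a,\qquad H^-:=\min_aH_a,\qquad M_{ab}:=\lambda H_aH_b-B_{ab}.
\]
Condition \eqref{eq:lambda} below says precisely that
\begin{equation}\label{eq:signs}
M_{aa}<-\delta\qquad\text{and}\qquad M_{ab}>\delta\quad(a\ne b).
\end{equation}
It gives $\lambda>0$, $\lambda H_a^2+\delta<B_{aa}\le p^+$, and $B_{ab}<\lambda H_aH_b\le p^+$ for $a\ne b$. Since $H_a\ge B_{aa}G_a$, it also gives
\begin{equation}\label{eq:H}
\lambda H_a\le 1/\Gm,\qquad \delta\Gm\le H_a\le n\bar\theta p^+ .
\end{equation}

\subsection{Guarantee for Perfect Clustering}

In the following statement, $m/\alpha$ is read as $0$ when $m=0$.

\begin{theorem}\label{thm:exact}
Let $c_0$ be a sufficiently large numerical constant. Suppose that $\delta>0$, $\lambda$ and $\alpha$ satisfy
\begin{gather}
\delta\ge c_0\bigg\{\sqrt{\frac{p^+\log n}{\tm\Gm}}+\frac{\alpha n\bar\theta p^+}{\Gm}
+\frac{\theta_{\max}\sqrt{p^+n\log n}+\log n+m\sqrt r}{\tm\Gm}+\frac{m}{\alpha\tm\Gm}\bigg\},\label{eq:delta}\\
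\max_{a<b}\frac{B_{ab}+\delta}{H_aH_b}<\lambda<\min_a\frac{B_{aa}-\delta}{H_a^2},\label{eq:lambda}\\
\alpha\ge 2m/H^-,\label{eq:alpha}
\end{gather}
and that
\begin{equation}\label{eq:floor}
\alpha H^+\le\theta_iG_a\big(|M_{aa}|-\delta/2\big)\qquad\text{for all $a$ and all $i\in C_a^*$}.
\end{equation}
Then with probability at least $1-n^{-3}$, whatever the edges of the outliers, every solution of \eqref{eq:sdp} has the form \eqref{eq:form}.
\end{theorem}

Conditions \eqref{eq:delta}--\eqref{eq:alpha} are those of \citet[Theorem 1]{QCM}, with $2$ in place of their large constant $c_1$. They also assume that all entries of $\bm B$ are of the same order, that $\bar\theta$ is of the same order as $\min_aG_a/l_a$, and that $\min_{a<b}B_{ab}\ge m/l_{\min}$. We need none of these three assumptions. Our probability bound exceeds theirs, which is $1-1/n-2r/n^2-cr/l_{\min}^4$.

Condition \eqref{eq:floor} is not in their statement. By \eqref{eq:signs} it holds whenever $\alpha H^+\le\delta\tm\Gm/2$, so it can be omitted in each of the following cases.
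\begin{itemize}
\item \emph{Degree parameters bounded below.} By \eqref{eq:H} and \eqref{eq:delta} we have $\alpha H^+\le\delta\Gm/c_0$. Hence \eqref{eq:floor} holds if $\tm\ge2/c_0$, and we obtain the original theorem as printed. The original proof also requires $\tm\gtrsim1$, at the point where it bounds $d_i^*$ by a multiple of $\theta_iH^+$ \citep[Section 6.3.2]{QCM}.
\item \emph{Arbitrary $\bm\theta$ and moderate $\alpha$.} By \eqref{eq:delta} we have $c_0m\le\delta\tm\Gm$. Hence \eqref{eq:floor} holds if $\alpha\le c_0m/(2H^+)$.
\item \emph{Arbitrary $\bm\theta$, with the penalty $d_i^*=\max\{d_i,\tm H^+\}$.} Replace $(\bm\theta,\bm B,\delta)$ by $(\bm\theta/\tm,\tm^2\bm B,\tm^2\delta)$. This preserves the law of the graph, \eqref{eq:delta} and \eqref{eq:lambda}, and turns $H_a$ into $\tm H_a$. The rescaled model satisfies \eqref{eq:alpha}, because $\alpha\tm H^-\ge\alpha\tm\delta\Gm\ge c_0m$, and it falls under the first case. So with this penalty \eqref{eq:delta} and \eqref{eq:lambda} alone give exact recovery.
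\end{itemize}

In general, however, \eqref{eq:floor} cannot be omitted. The next result is proved in Appendix~\ref{app:converse}.

\begin{proposition}\label{prop:converse}
Assume \eqref{eq:delta}--\eqref{eq:alpha} with $c_0$ sufficiently large, and suppose that $\alpha H^+\ge\theta_iG_a(|M_{aa}|+\delta/2)$ for some $a$ and some $i\in C_a^*$. Then with probability at least $1-n^{-3}$, no solution of \eqref{eq:sdp} has the form \eqref{eq:form}.
\end{proposition}

For example, take $m=1$ and two clusters of size $n/2$, with $B_{11}=B_{22}=1/2$ and $B_{12}=1/4$. Let $\theta_i=n^{-1/4}$ for one node of each cluster and $\theta_i=1$ for all the others, so that $H_1=H_2\sim3n/8$. Put $\delta=1/10$, $\lambda=3/(8H_1^2)$ and $\alpha=n^{-1/8}$. Every term in the braces of \eqref{eq:delta} tends to zero and $\alpha H^-\to\infty$, so for large $n$ all hypotheses of \citet[Theorem 1]{QCM} hold, whatever the constants $c_0$ and $c_1$. But $\alpha H^+$ has order $n^{7/8}$ and $\tm G_1$ has order $n^{3/4}$, so recovery fails with probability tending to one.

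The margin between the two results can be made as thin as desired. Both proofs work with $\kappa\delta$ in place of $\delta/2$, for any $\kappa\in(0,1/2]$, provided that $c_0\ge C/\kappa$.

\section{Proof of Theorem~\ref{thm:exact}}

\subsection{Roadmap of the Proof}

Let $\bm X$ be any feasible matrix. We measure its error on the inliers by
\[
D:=\sum_{i,k\le n}\theta_i\theta_k\,|X_{ik}-X^\star_{ik}|.
\]
In Step 1 we round $\bm X$ to a feasible matrix $\bm Y\bm Y^T$ of the form \eqref{eq:form}. In Step 2 we show that, on an event that does not depend on $\bm X$,
\begin{equation}\label{eq:goal}
\ip{\bm E}{\bm X-\bm Y\bm Y^T}\ge\delta D/4 .
\end{equation}
This forces $D=0$ when $\bm X$ is optimal. Throughout we write $\eta:=\delta/c_0$. All error terms will be $O(\eta D)$.

\subsection{Step 1: Rounding a Feasible Matrix}

Write $\bm X=\bm V\bm V^T$. The rows $\bm v_1,\dots,\bm v_N$ of $\bm V$ have all their inner products in $[0,1]$. Let $\bm U$ be the matrix whose rows are the cluster centroids
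\[
\bm u_a:=\frac1{G_a}\sum_{i\in C_a^*}\theta_i\bm v_i,\qquad\text{and put}\qquad
\bm\Delta:=\bm U\bm U^T-\bm I,\qquad \epsilon_b:=\sum_{a=1}^r|\Delta_{ab}|.
\]
The number $\Delta_{ab}$ is the weighted mean of $X_{ik}-X^\star_{ik}$ over $C_a^*\times C_b^*$. These differences are nonpositive if $a=b$ and nonnegative otherwise. Hence, by \eqref{eq:signs},
\begin{equation}\label{eq:D}
D=\sum_{a,b}G_aG_b|\Delta_{ab}|\qquad\text{and}\qquad M_{ab}\Delta_{ab}=|M_{ab}||\Delta_{ab}|.
\end{equation}
Expanding the squares also gives
\begin{equation}\label{eq:var}
\sum_{i\in C_a^*}\theta_i\norm{\bm v_i-\bm u_a}^2+\sum_{i\in C_a^*}\theta_i(1-X_{ii})=G_a(1-\norm{\bm u_a}^2)=G_a|\Delta_{aa}|,
\end{equation}
and both sums on the left are nonnegative. Define $\bm Y\in\mathbb R^{N\times r}$ by
\[
Y_{ib}:=I_{ab}\quad(i\in C_a^*),\qquad\qquad Y_{jb}:=\frac{\ip{\bm v_j}{\bm u_b}}{1+\epsilon_b}\quad(j>n).
\]

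\begin{lemma}\label{lem:feasible}
The rows of $\bm Y$ are nonnegative and have norm at most one. Consequently $\bm Y\bm Y^T$, which has the form \eqref{eq:form}, is feasible for \eqref{eq:sdp}.
\end{lemma}

\begin{proof}
Only the norm of a row $j>n$ needs checking, and we use Selberg's argument. Put $\bm w:=\sum_bY_{jb}\bm u_b$ and $s:=\ip{\bm v_j}{\bm w}=\sum_b(1+\epsilon_b)Y_{jb}^2$. Since $2Y_{ja}Y_{jb}\le Y_{ja}^2+Y_{jb}^2$,
\[
\norm{\bm w}^2=\sum_bY_{jb}^2+\sum_{a,b}\Delta_{ab}Y_{ja}Y_{jb}\le s .
\]
Thus $0\le\norm{\bm v_j-\bm w}^2\le1-2s+s$, and so $\sum_bY_{jb}^2\le s\le1$.
\end{proof}

\subsection{Step 2: Verification that Rounding Lowers the Cost}

Let $\bm F:=\bm E-\alpha\diag(d_1^*,\dots,d_n^*,0,\dots,0)$ be the cost matrix without the penalty on the inliers. The following lemma, proved in Section~\ref{sec:technical}, contains all that we need to know about the graph.

\begin{lemma}\label{lem:F}
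Assume \eqref{eq:delta}--\eqref{eq:alpha} with $c_0$ sufficiently large. With probability at least $1-n^{-3}$, the following hold for all choices of the outlier edges, all $a,b$ and all $i\in C_a^*$.
\begin{enumerate}
\item[(a)] $d_i\le2\theta_iH_a$, and $\sum_{k\in C_b^*}F_{ik}=\theta_iG_b\big(M_{ab}+O(\eta)\big)$.
\item[(b)] $\sum_{j>n}|F_{ij}|\lesssim\eta\theta_i\Gm$. If \eqref{eq:floor} holds, then also $\sum_{j,k>n}|F_{jk}|\lesssim\eta\Gm^2$.
\item[(c)] If $\bm z\in\mathbb R^N$ and the numbers $\theta_kz_k$ sum to zero over every cluster, then $\bm z^T\bm F\bm z\ge-C\eta\Gm\sum_{k\le n}\theta_kz_k^2$.
\end{enumerate}
\end{lemma}

We work on this event. Put $\bm Q:=\bm V-\bm Y\bm U$ and $\bm R:=2(\bm V\bm U^T-\bm Y)-\bm Y\bm\Delta$. Multiplying out, we find
\[
\bm X-\bm Y\bm Y^T=\tfrac12(\bm R\bm Y^T+\bm Y\bm R^T)+\bm Q\bm Q^T .
\]
Therefore
\begin{equation}\label{eq:terms}
\ip{\bm E}{\bm X-\bm Y\bm Y^T}
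=\underbrace{\ip{\bm F\bm Y}{\bm R}}_{S_1}
+\underbrace{\ip{\bm F}{\bm Q\bm Q^T}}_{S_2}
-\underbrace{\sum_{i\le n}\alpha d_i^*(1-X_{ii})}_{S_3}.
\end{equation}

\subsubsection{The $S_1$ Term in \eqref{eq:terms}}

Consider first the rows $i\in C_a^*$, where $R_{ib}=2(\ip{\bm v_i}{\bm u_b}-I_{ab})-\Delta_{ab}$. As $i$ ranges over $C_a^*$, the numbers $\ip{\bm v_i}{\bm u_b}-I_{ab}$ have a common sign and weighted mean $\Delta_{ab}$. Hence
\[
\sum_{i\in C_a^*}\theta_iR_{ib}=G_a\Delta_{ab},\qquad\sum_{i\in C_a^*}\theta_i|R_{ib}|\le3G_a|\Delta_{ab}|.
\]
The entries of $\bm Y$ lie in $[0,1]$, so Lemma~\ref{lem:F}(a,b) gives $(\bm F\bm Y)_{ib}=\theta_iG_b(M_{ab}+O(\eta))$. The inlier rows thus contribute $\sum_{a,b}G_aG_bM_{ab}\Delta_{ab}+O(\eta D)$ to $S_1$.

In a row $j>n$ we have $R_{jb}=2\epsilon_bY_{jb}-\sum_aY_{ja}\Delta_{ab}$, so $|R_{jb}|\le3\epsilon_b$. By Lemma~\ref{lem:F}(b),
\[
\sum_{j>n}|(\bm F\bm Y)_{jb}|\le\sum_{i\in C_b^*}\sum_{j>n}|F_{ij}|+\sum_{j,k>n}|F_{jk}|\lesssim\eta\Gm G_b .
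\]
Since $\sum_b\Gm G_b\epsilon_b\le D$, the outlier rows contribute $O(\eta D)$. By \eqref{eq:D} we conclude that
\begin{equation}\label{eq:S1}
S_1\ge\sum_{a,b}G_aG_b|M_{ab}||\Delta_{ab}|-C\eta D .
\end{equation}

\subsubsection{The $S_2$ Term in \eqref{eq:terms}}

For $i\in C_a^*$, row $i$ of $\bm Q$ is $\bm v_i-\bm u_a$. So Lemma~\ref{lem:F}(c) applies to every column of $\bm Q$. Summing over the columns and using \eqref{eq:var}, we get
\begin{equation}\label{eq:S2}
S_2\ge-C\eta\Gm\sum_aG_a|\Delta_{aa}|\ge-C\eta D .
\end{equation}

\subsubsection{The $S_3$ Term in \eqref{eq:terms}}

Let $i\in C_a^*$. Lemma~\ref{lem:F}(a), \eqref{eq:H} and \eqref{eq:delta} give $\alpha d_i\le2\eta\theta_i\Gm\le\theta_iG_a\delta/2$. With \eqref{eq:signs} and \eqref{eq:floor}, this shows that $\alpha d_i^*\le\theta_iG_a(|M_{aa}|-\delta/2)$. By \eqref{eq:var},
\begin{equation}\label{eq:S3}
S_3\le\sum_aG_a^2\big(|M_{aa}|-\delta/2\big)|\Delta_{aa}| .
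\end{equation}

\subsection{Concluding the Proof}

Insert \eqref{eq:S1}--\eqref{eq:S3} into \eqref{eq:terms}. Since $|M_{ab}|>\delta$, we obtain
\[
\ip{\bm E}{\bm X-\bm Y\bm Y^T}\ge(\delta/2-C\delta/c_0)\,D,
\]
which gives \eqref{eq:goal} for large $c_0$. If $\bm X$ is optimal, the left side is nonpositive by Lemma~\ref{lem:feasible}. Hence $D=0$, and $\bm X$ has the form \eqref{eq:form}.\qed

\subsection{Technical Lemmas}\label{sec:technical}

\begin{lemma}[{Bernstein's inequality; \citealp[Theorem 1.4]{Tropp}}]\label{lem:bernstein}
Let $\bm Z_s$ be finitely many independent symmetric $h\times h$ random matrices with $\mathbb E\bm Z_s=\bm0$, $\norm{\bm Z_s}\le1$ and $\norm{\sum_s\mathbb E\bm Z_s^2}\le\sigma^2$. Then for $t>0$,
\[
\mathbb P\Big(\Big\|\sum_s\bm Z_s\Big\|\ge t\Big)\le2h\exp\Big(-\frac{t^2}{2\sigma^2+2t/3}\Big).
\]
\end{lemma}

We use it with $t=4(\sigma\sqrt{\log n}+\log n)$, for which the right side is at most $2hn^{-6}$.

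\begin{proof}[Proof of Lemma~\ref{lem:F}]
Put $\tau:=\eta\tm\Gm$, and recall that $\eta\le\delta<B_{aa}\le p^+$. Condition \eqref{eq:delta} gives
\begin{equation}\label{eq:params}
p^+\log n\le\eta\tau,\qquad \theta_{\max}\sqrt{p^+n\log n}+\log n+m+\frac m\alpha\le\tau,\qquad\alpha\le1,\qquad mn\le\eta\Gm^2 .
\end{equation}
For the last bound, multiply the second and last terms in the braces of \eqref{eq:delta}. Next, if $i$ minimizes $\theta_i$ over $C_a^*$, then each product $\theta_i\theta_kB_{aa}$ with $k\in C_a^*$ is at most an edge probability, because $l_a\ge2$. Thus $\theta_iG_aB_{aa}\le n$. It follows that $m\le\tau\le n$, and that $\alpha H^+\le n$ if \eqref{eq:floor} holds.

Let $\bm K$ be the inlier block of $\bm A$, and let $\bar K_{ik}:=\theta_i\theta_kB_{ab}$ for $i\in C_a^*$ and $k\in C_b^*$. The diagonal entries of $\bm K-\bar{\bm K}$ are at most $\tau$ in absolute value, since $1\le\log n\le\tau$ and $\theta_{\max}^2p^+\le\tau^2/n\le\tau$. We apply Lemma~\ref{lem:bernstein} to the off-diagonal entries. For the sum of row $i$ over $C_b^*$ we take $h=1$ and $\sigma^2=\theta_iG_bp^+$, and for its sum over all inliers we take $h=1$ and $\sigma^2=\theta_iH_a$. For the whole matrix we take one summand per pair of inliers, $h=n$ and $\sigma^2=n\theta_{\max}^2p^+$. By \eqref{eq:params}, outside an event of probability at most $2n(r+2)n^{-6}\le n^{-3}$, we have for all $a,b$ and $i\in C_a^*$
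\begin{equation}\label{eq:conc}
\Big|\sum_{k\in C_b^*}A_{ik}-\theta_iG_bB_{ab}\Big|\lesssim\eta\theta_iG_b,\qquad
|d_i-\theta_iH_a|\lesssim\sqrt{\theta_iH_a\log n}+\tau,\qquad
\norm{\bm K-\bar{\bm K}}\lesssim\tau .
\end{equation}
The exceptional event involves only the inlier edges, as the outliers change $d_i$ by at most $m\le\tau$. The rest of the proof is deterministic.

\medskip\noindent\textbf{Proof of (a):}
Since $\lambda H_b^2\le p^+$, the bounds \eqref{eq:H}, \eqref{eq:params} and \eqref{eq:conc} give
\[
\lambda H_b\,|d_i-\theta_iH_a|\lesssim\sqrt{\theta_ip^+\log n/\Gm}+\tau/\Gm\le2\eta\theta_i\qquad\text{for every }b .
\]
Choosing $b\ne a$, for which $\lambda H_b>\delta/H_a$, shows that $d_i\le2\theta_iH_a$ when $c_0$ is large. Then for every $b$ and $k\in C_b^*$,
\[
\lambda|d_id_k-\theta_i\theta_kH_aH_b|\le\lambda d_k|d_i-\theta_iH_a|+\lambda\theta_iH_a|d_k-\theta_kH_b|\lesssim\eta\theta_i\theta_k .
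\]
Summing over $k\in C_b^*$ and using the first bound in \eqref{eq:conc} proves (a).

\medskip\noindent\textbf{Proof of (b):}
The total degree of the outliers satisfies $\tilde d:=\sum_{j>n}d_j\le2mn\le2\eta\Gm^2$. By (a) and \eqref{eq:H}, we have $\lambda d_i\le2\theta_i/\Gm$ and $\lambda\tilde d\le\tilde d/(\delta\Gm^2)\le2$. Hence
\[
\sum_{j>n}|F_{ij}|\le m+\lambda d_i\tilde d\le5\eta\theta_i\Gm ,
\]
and, under \eqref{eq:floor},
\[
\sum_{j,k>n}|F_{jk}|\le m^2+\lambda\tilde d^{\,2}+\alpha\tilde d+\alpha mH^+\le8mn\le8\eta\Gm^2 .
\]

\medskip\noindent\textbf{Proof of (c):}
Let $\bm x$ be the inlier part of $\bm z$. By hypothesis $\bar{\bm K}\bm x=\bm0$, so $\bm x^T\bm K\bm x\le C\tau\norm{\bm x}^2$. If $m\ge1$, the inequality $2z_iz_j\le\frac2\alpha z_i^2+\frac\alpha2z_j^2$ bounds the remaining terms of $\bm z^T\bm A\bm z$:
\[
2\sum_{i\le n<j}A_{ij}z_iz_j+\sum_{j,k>n}A_{jk}z_jz_k
\le\frac{2m}\alpha\norm{\bm x}^2+\sum_{j>n}\Big(\frac{\alpha d_j}2+m\Big)z_j^2
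\le2\tau\norm{\bm x}^2+\sum_{j>n}\alpha d_j^*z_j^2 .
\]
Here we used $m\le\alpha H^+/2$, which follows from \eqref{eq:alpha}. The last sum is cancelled by the penalty on the outliers in $\bm F$. Since $\lambda\bm d\bm d^T\succeq\bm0$, we conclude that $\bm z^T\bm F\bm z\ge-C\tau\norm{\bm x}^2\ge-C\eta\Gm\sum_{k\le n}\theta_kz_k^2$.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:converse}}\label{app:converse}

Work on the event of Lemma~\ref{lem:F}, and let $\bm X$ be a feasible matrix of the form \eqref{eq:form}. Replacing its Gram vector $\bm v_i$ by $t\bm v_i$ preserves feasibility for $t\in[0,1]$. By Lemma~\ref{lem:F}(a) and the first part of Lemma~\ref{lem:F}(b), the derivative of the cost at $t=1$ is
\[
2\sum_{k=1}^NE_{ik}X_{ik}
=2\Big(\alpha d_i^*+\sum_{k\in C_a^*}F_{ik}+\sum_{j>n}F_{ij}X_{ij}\Big)
\ge2\Big(\alpha H^+-\theta_iG_a\big(|M_{aa}|+C\eta\big)\Big).
\]
This is positive once $C\eta<\delta/2$. Taking $t$ slightly below one then lowers the cost, so $\bm X$ is not optimal.\qed

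\end{document}
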